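# Outputs vs Effective Rank: Almost Sure Laws of Label Noise in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise gradient flow on a two-layer linear network is random, yet Varre, Sagitova and Flammarion showed that it shrinks a determinant of the parameters deterministically. We ask what else holds with probability one. We answer by finding all null sets of the distribution of the weights at each time, for every dataset, width and initialization. The answer has a sharp threshold. When the number $k$ of outputs is at most the *effective rank* of the inputs, the determinant identity comes with a family of majorization inequalities. They force $k$ singular values to vanish, rather than one, and make the second layer inherit the low rank of the predictor. Between this threshold and a second one, the determinant is the only constraint.

## 1 Introduction

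Much of the theory of gradient flow rests on conservation laws, which hold at all times and for all labels. Gradient noise breaks these laws. The statements that replace them usually concern a vanishing step size or an equilibrium.

Varre et al. [2024] found an exception. Under label noise, the Gram determinant of the parameters of a two-layer linear network decays at an explicit exponential rate, with no fluctuation. This is a single equation, however. It forces only one singular value to zero, and it is void for narrow networks. It prompts the following question:

*Apart from its determinant, what is certain about a network trained with label noise?*

The answer depends on how the number $k$ of outputs compares with the effective rank $r_-=\operatorname{tr}\Sigma/\|\Sigma\|$ of the input covariance $\Sigma$. Our contributions are the following:

- In Section 4, we prove new pathwise laws for $k\le r_-$. They give a deterministic collapse of $k$ singular values, a low-rank guarantee for the second layer, and a speed limit for the collapse of the first.
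- In Section 5, we determine every almost sure property of the weights at a given time, for all $k$. We also show that $k=r_-$ separates two long-time behaviours of almost every trajectory.
- In Section 6, we treat other losses and noises. For discrete SGD with one output and $p$ inputs, the determinant turns out to be one of $2^p$ monotone quantities.

## 2 Related Work

**Conservation laws.** Gradient flow conserves the imbalance between layers [Du et al., 2018], and Marcotte et al. [2023] study the completeness of such laws. Zhang and Peyré [2026] use the spectrum of the imbalance to prove convergence of the deterministic flow. A recent preprint [arXiv:2612.47272] examines which conservation laws survive discrete steps, and Kreisler et al. [2023] use log-majorization for gradient descent on scalar networks. Our laws are inequalities created by the noise, and their existence depends on the data.

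**Label noise.** For small step sizes, label noise decreases the trace of the Hessian along the minimizers [Blanc et al., 2020, Li et al., 2022]. Stéphanovitch and Stromme [2026] deduce low-rank recovery in that limit. Zhang et al. [2026] study the escape from the lazy regime with one output. Chen et al. [2023] give conditions for invariant sets to attract SGD, and Ziyin et al. [2024] describe the equilibria of the imbalance. Varre et al. [2024] also derive Equation (3.3) below, and conclude that the imbalance vanishes for whitened data with $p=k$. To our knowledge, neither the support of this flow nor the threshold has been identified before.

**Indefinite inner products and control.** Our linear algebra comes from the theory of $J$-expansive matrices [Potapov, 1955], applied to dynamics by Wojtkowski [2001], and of Olshanski semigroups [Hilgert and Neeb, 1993]. Lemma B.1 is an indefinite Schur–Horn inequality of a known type [Foth, 2010, Paradan, 2022]. Lemma B.2 follows a classical proof of Lidskii's theorem, Lemma B.3 is a form of Potapov's polar decomposition, and Lemma B.5 uses the enlargement technique of Jurdjevic and Kupka [1981]. We claim no novelty for these tools, and prove the versions we need.

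## 3 Linear networks and the propagator of the flow

**Notation.** Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, and $\sigma_i=0$ beyond the rank. The norm $\|\cdot\|$ is the operator norm. For a vector $v$, we write $e^v$ for the diagonal matrix with entries $e^{v_i}$. For $R\in\mathbb R^{p\times k}$, let

$$d=p+k,\qquad J(R)=\begin{bmatrix}0&R\\R^\top&0\end{bmatrix},\qquad S=\begin{bmatrix}I_p&0\\0&-I_k\end{bmatrix}.$$

Let $H$ be the identity component of the group $O(p,k)=\{h: hSh^\top=S\}$.

**Stochastic gradient flow.** The data are a nonzero $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times k}$, and $\Sigma=X^\top X$. The layers are $W_1\in\mathbb R^{p\times l}$ and $W_2\in\mathbb R^{l\times k}$. Put $\beta=W_1W_2$, $\Theta=[W_1^\top\mid W_2]$ and $M=\Theta^\top\Theta$. With step size $\eta>0$ and noise level $\delta>0$, the flow of Varre et al. [2024] is the Itô equation

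$$d\Theta_t=\Theta_t\,J(dN_t),\qquad dN_t=X^\top(Y-X\beta_t)\,dt+\sqrt{\eta\delta}\,X^\top dB_t. \tag{3.1}$$

Here $B$ is a standard Brownian motion in $\mathbb R^{n\times k}$ and $\Theta_0$ is deterministic. The solution does not explode, by Equation (B.3).

**Propagator.** We have $\Theta_t=\Theta_0G_t$, where the $d\times d$ *propagator* solves $dG_t=G_tJ(dN_t)$ with $G_0=I$. It lets us treat all widths at once. The quadratic variation of the noise is $J(dN_t)^2=D\,dt$, where

$$D=\operatorname{diag}(A,\gamma I_k),\qquad A=\eta\delta k\,\Sigma,\qquad \gamma=\eta\delta\operatorname{tr}\Sigma.$$

The determinant identity [Varre et al., 2024, Theorems 4.2 and B.3] says that

$$G_t\in\mathcal D_t:=\{G:\det G=e^{-t\operatorname{tr}D/2}\},\qquad \operatorname{tr}D=2k\gamma. \tag{3.2}$$

**Imbalance.** Let $\Delta=W_1^\top W_1-W_2W_2^\top=\Theta S\Theta^\top$. Since $J(R)$ anticommutes with $S$, Itô's formula gives

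$$\frac{d}{dt}\,G_tSG_t^\top=-G_tSDG_t^\top,\qquad \dot\Delta_t=\gamma W_2W_2^\top-W_1^\top AW_1. \tag{3.3}$$

**Two thresholds.** Let $\alpha_1\ge\dots\ge\alpha_p$ be the eigenvalues of $A$, and set

$$r_-=\frac{\operatorname{tr}\Sigma}{\lambda_1(\Sigma)}\ \le\ p\ \le\ r_+=\frac{\operatorname{tr}\Sigma}{\lambda_p(\Sigma)}.$$

Then $k\le r_-$ means $\alpha_1\le\gamma$, and $k\ge r_+$ means $\alpha_p\ge\gamma$. Scalar regression always satisfies $k\le r_-$. So do whitened data with $k\le p$.

## 4 Laws beyond the determinant

### 4.1 One-sided balance at every width

The first law is elementary and needs no assumption on the rank.

**Theorem 4.1.** *Let $k\le r_-$ and $\varepsilon_t=e^{-\gamma t}\|W_2(0)\|^2$. Almost surely, $\Delta_t\succeq e^{-ct}\Delta_0$ for all $t\ge0$ and $c\in[\alpha_1,\gamma]$. Moreover:*

- *(a) $\sigma_{p+1}(\Theta_t)^2\le\varepsilon_t$;*
- *(b) $\sigma_j(W_2(t))^2\le\sigma_j(\beta_t)+\varepsilon_t$ for all $j\le k$;*
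- *(c) $\sigma_i(W_1(t))^2\ge e^{-\alpha_1t}\lambda_i(\Delta_0)$ for all $i\le l$.*

The determinant alone gives $\sigma_d(\Theta_t)^2=O(e^{-2k\gamma t/d})$. Part (a) controls $k$ singular values, with an exponent larger by the factor $(p+k)/(2k)$.

Part (b) says that the second layer is nearly low rank whenever the predictor is, once $\varepsilon_t$ is small. Gradient flow has no such property: from $\Theta_0=sI_d$ it keeps $\sigma_k(W_2)\ge s$ forever.

Part (c) limits the effect of the eigenvalue repulsion found by Varre et al. [2024, Section 5]. They take $k=1$ and $X=I_p$. By interlacing, the eigenvalues $s_i$ of $W_1^\top W_1$ then satisfy $s_i(t)\ge e^{-\eta\delta t}s_{i+1}(0)$, whatever the dimension.

### 4.2 Splitting the decay of the determinant

If $\Theta$ has rank $d$, then $\Delta$ has $p$ positive eigenvalues $\mu_1\ge\dots\ge\mu_p$ and $k$ negative eigenvalues $-\nu_1\le\dots\le-\nu_k$. These are the eigenvalues of $MS$, so $\det M=\prod_i\mu_i\prod_j\nu_j$. Define

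$$L(\Theta)=L(M)=(\log\mu_1,\dots,\log\mu_p,\log\nu_1,\dots,\log\nu_k).$$

Let $\mathcal P$ be the polyhedron of all $(a,b)\in\mathbb R^p\times\mathbb R^k$ such that

$$\sum_{i\in\mathcal I}a_i\le\alpha_1+\dots+\alpha_{|\mathcal I|}\ \text{ for all }\mathcal I\subseteq\{1,\dots,p\},\qquad \min_j b_j\ge\gamma,\qquad \sum_ia_i+\sum_jb_j=2k\gamma.$$

**Theorem 4.2.** *Let $k\le r_-$ and $\operatorname{rank}\Theta_0=d$. Almost surely, for all $t>0$,*

$$L(\Theta_0)-L(\Theta_t)\in t\,\mathcal P.$$

The equality in the definition of $\mathcal P$ is the determinant identity. The inequalities say how the decay may be shared among the eigenvalues. Any $m$ positive eigenvalues have a joint budget set by the top $m$ principal components of the data. At least half of the total decay falls on the $k$ negative eigenvalues.

## 5 Completeness of the laws and sharpness of the threshold

In this section we assume $\Sigma\succ0$. This loses nothing in Theorem 5.1. In general, $G_t$ is the identity on $\ker X$, and its other block is the propagator of the same problem with $p$ replaced by $\operatorname{rank}X$.

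**All almost sure properties.** For $\mathcal Q\subseteq\mathbb R^d$, let

$$\mathcal G(\mathcal Q)=\{h\,e^{-v/2}h':\ h,h'\in H,\ v\in\mathcal Q\}.$$

For such a matrix $G$, the numbers $e^{-v_i}$ are the eigenvalues of $GSG^\top S$. Let $\mathcal P'$ be the mirror image of $\mathcal P$: each $\sum_{i\in\mathcal I}a_i$ is at least the sum of the $|\mathcal I|$ smallest $\alpha_i$, each $b_j$ is at most $\gamma$, and the total is $2k\gamma$. The set $\mathcal D_t$ is a scalar multiple of $SL_d(\mathbb R)$, so it carries a Haar measure. We call the case $p=k$, $\Sigma\propto I_p$ *exceptional*.

**Theorem 5.1.** *Fix $t>0$, any labels and any $\Theta_0$. Outside the exceptional case, the distribution of $G_t$ has the same null sets as the Haar measure restricted to*

$$\mathcal G_t=\begin{cases}\mathcal G(t\mathcal P)&\text{if }k\le r_-,\\ \mathcal D_t&\text{if }r_-<k<r_+,\\ \mathcal G(t\mathcal P')&\text{if }k\ge r_+,\end{cases}$$

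*and its support is the closure of $\mathcal G_t$. In the exceptional case, $e^{\gamma t/2}G_t$ lies in $H$, and its distribution has the same null sets as the Haar measure of $H$.*

This answers our question. A measurable property of $\Theta_t$ holds almost surely if and only if it holds for $\Theta_0G$ for almost every $G\in\mathcal G_t$.

In the middle regime, the determinant identity is the only law of the propagator. A narrow network with $\operatorname{rank}\Theta_0=l<d$ then obeys no law at all. Its distribution is equivalent to Lebesgue measure, because $SL_d(\mathbb R)$ acts transitively on the $l\times d$ matrices of rank $l$. When $p=k$, any anisotropy of the data leads to this regime, so the deterministic balancing found by Varre et al. [2024] requires exact isotropy.

**Guaranteed rank deficiency.** Say that $\sigma_i(\Theta_t)$ *collapses surely* if its essential supremum tends to zero as $t\to\infty$.

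**Corollary 5.2.** *Let $\operatorname{rank}\Theta_0=d$, outside the exceptional case.*

- *(a) In the first regime, the support of $M_t$ is $\{M\succ0: L(M_0)-L(M)\in t\mathcal P\}$. In the second, it is $\{M\succ0:\det M=e^{-2k\gamma t}\det M_0\}$.*
- *(b) The number of singular values that collapse surely is exactly $k$, $1$ and $p$ in the three regimes.*
- *(c) Up to factors depending only on $\Theta_0$, the essential supremum of $\sigma_d(\Theta_t)^2$ is $e^{-\gamma t}$ in the first regime and $e^{-2k\gamma t/d}$ in the second.*

Thus Theorem 4.2 cannot be improved, and both the count and the exponent in Theorem 4.1(a) are optimal. The count drops from $k$ to one as soon as the effective rank falls below $k$, provided $k<r_+$.

**Long-time behaviour.** The threshold is also visible along a single trajectory.

**Theorem 5.3.** *For any labels and any width, the following hold almost surely.*

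- *(a) If $k\le r_-$ and $\lambda_1(\Delta_0)>0$, then for all $t$,*
$$\frac{\|W_2(t)\|^2}{\|W_1(t)\|^2}\le1+\frac{\|W_2(0)\|^2}{\lambda_1(\Delta_0)}\,e^{-(\gamma-\alpha_1)t}.$$
- *(b) If $k>r_-$ and $\Theta_0\ne0$, then for every $C>0$,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbf 1\{\|W_2(t)\|>C\|W_1(t)\|\}\,dt>0.$$

**Limitations.** These results separate the possible from the impossible, but give no estimate of probabilities. In particular, the fraction of time in (b) may be very small, and typical trajectories may lose more rank than is guaranteed.

## 6 Other losses, noises and discrete steps

**General losses and noises.** Theorems 4.1, 4.2 and 5.1 are proved in the setting of Appendix A. There the drift is arbitrary, and the noise is a Brownian motion $Z$ in $\mathbb R^{p\times k}$ with any covariance, nonsingular for Theorem 5.1. The condition $k\le r_-$ becomes

$$\lambda_{\max}(\mathbb E\,Z_1Z_1^\top)\le\lambda_{\min}(\mathbb E\,Z_1^\top Z_1).$$

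For matrix completion with label noise, the laws of Section 4 therefore hold whenever each column has at least as many observed entries as each row.

**Discrete algorithms with one output.** For any loss that depends only on $\beta$, a step of GD or SGD reads $\Theta_{m+1}=\Theta_m(I+J(R_m))$. Here $R_m$ is $-\eta$ times the batch gradient with respect to $\beta$.

**Theorem 6.1.** *Let $k=1$, $p\ge2$ and $\operatorname{rank}\Theta_0=p+1$. After any number $m$ of steps, each with $\|R\|<1$,*

$$\sum_{i=1}^p\left|\log\frac{\mu_i(m)}{\mu_i(0)}\right|\le\log\frac{\nu_1(0)}{\nu_1(m)}.$$

*Conversely, every $M\succ0$ whose values $\mu_i,\nu_1$ satisfy this inequality is a limit of Gram matrices reached from $\Theta_0$ by arbitrarily small steps.*

Equivalently, the $2^p$ products $\nu_1\prod_i\mu_i^{\pm1}$ never increase, and they describe the closure of the reachable set of Gram matrices. The product with all exponents $+1$ is the determinant, whose decrease is Lemma 6.1 of Varre et al. [2024].

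## 7 Conclusion

The determinant identity is one part of a complete description of what label noise makes certain in a two-layer linear network. With few outputs, it is the equality constraint of a polyhedron whose inequalities control both layers. Between the two thresholds, it stands alone. For $k\ge2$ our results concern the continuous-time flow. Quantitative versions at finite step size, and extensions to deeper networks, remain open.

## References

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

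P. Foth. Eigenvalues of sums of pseudo-Hermitian matrices. *Electron. J. Linear Algebra*, 20, 2010.

J. Hilgert and K.-H. Neeb. *Lie Semigroups and their Applications*. Springer, 1993.

L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 119, 1967.

V. Jurdjevic and I. Kupka. Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier*, 31, 1981.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.

I. Kreisler, M. S. Nacson, D. Soudry, and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. *ICML*, 2023.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

*Lost in discretization: Which conservation laws survive gradient steps?* Preprint, arXiv:2612.47272.

S. Marcotte, R. Gribonval, and G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*, 2023.

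A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

P.-E. Paradan. Horn problem for quasi-Hermitian Lie groups. *J. Inst. Math. Jussieu*, 2022.

V. P. Potapov. The multiplicative structure of J-contractive matrix functions. *Trudy Moskov. Mat. Obshch.*, 4, 1955.

A. Stéphanovitch and A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.

D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symposium*, 1972.

A. Varre, M. Sagitova, and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. *NeurIPS*, 2024.

M. P. Wojtkowski. Monotonicity, J-algebra of Potapov and Lyapunov exponents. *Proc. Sympos. Pure Math.*, 69, 2001.

S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

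T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki, and J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*, 2024.

## A Notations and general setting

We allow $dN_t=R(\Theta_t)\,dt+dZ_t$, where $R$ is locally Lipschitz, the solution does not explode, and $Z$ is a centered Brownian motion in $\mathbb R^{p\times k}$ with any covariance. Put

$$A=\mathbb E\,Z_1Z_1^\top,\qquad \Gamma=\mathbb E\,Z_1^\top Z_1,\qquad D=\operatorname{diag}(A,\Gamma).$$

The first identity in (3.3) is unchanged. In Stratonovich form,

$$dG_t=G_t\circ J(dN_t)-\tfrac12G_tD\,dt,$$

so $G_t\in\mathcal D_t$ by Liouville's formula.

Let $\alpha_1\ge\dots\ge\alpha_p$ and $\gamma_1\le\dots\le\gamma_k$ be the eigenvalues of $A$ and $\Gamma$. We call a symmetric block diagonal $D$ *ordered* if $\alpha_1\le\gamma_1$, and *overlapping* if $\alpha_1>\gamma_1$ and $\alpha_p<\gamma_k$. The remaining case, $\alpha_p\ge\gamma_k$, becomes the ordered one on exchanging $W_1$ with $W_2^\top$.

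For ordered $D$, let $\mathcal P(D)$ be the set of $(a,b)$ such that, for all nonempty index sets $\mathcal I,\mathcal J$,

$$\sum_{i\in\mathcal I}a_i\le\sum_{i\le|\mathcal I|}\alpha_i,\qquad \sum_{j\in\mathcal J}b_j\ge\sum_{j\le|\mathcal J|}\gamma_j,\qquad \sum_ia_i+\sum_jb_j=\operatorname{tr}D.$$

Let $\mathcal P^\circ(D)$ be the subset where all the inequalities are strict. In this setting, $\gamma_1$ and $\mathcal P(D)$ replace $\gamma$ and $\mathcal P$ in the theorems. The exceptional case is that of scalar $D$.

We use three standard facts about $H$.

- It consists of the $h\in O(p,k)$ with $\det h>0$ and $\det h_{11}>0$, where $h_{11}$ is the upper left $p\times p$ block.
- The matrices $J(R)$ generate its Lie algebra, so the matrices $\exp J(R)$ generate $H$.
- It is stable under transposition and contains $SO(p)\times SO(k)$. Conjugation by $H$ can therefore diagonalize $D$, and can permute diagonal entries within each block.

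## B Proofs

### B.1 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* For $c\in[\alpha_1,\gamma_1]$ we have $S(cI-D)=\operatorname{diag}(cI-A,\Gamma-cI)\succeq0$. By (3.3), the matrix $e^{ct}G_tSG_t^\top$ is nondecreasing in $t$. Hence

$$G_tSG_t^\top\succeq e^{-ct}S, \tag{B.1}$$

and $\Delta_t\succeq e^{-ct}\Delta_0$. Taking $c=\gamma_1$ gives $\Delta_t\succeq-\varepsilon_tI$.

(a) We may assume $\sigma_{p+1}(\Theta_t)>0$. The span of the top $p+1$ left singular vectors of $\Theta_t$ contains a unit vector $z$ with $W_1z=0$. Then $\sigma_{p+1}(\Theta_t)^2\le\|\Theta_t^\top z\|^2=-z^\top\Delta_tz\le\varepsilon_t$.

(b) Let $Q=W_2^\top W_2$. Multiplying $\Delta_t\succeq-\varepsilon_tI$ by $W_2^\top$ on the left and $W_2$ on the right gives $\beta^\top\beta\succeq Q^2-\varepsilon_tQ$. We may assume $q=\lambda_j(Q)>\varepsilon_t$. On the span of the top $j$ eigenvectors of $Q$, the right side is at least $q(q-\varepsilon_t)\ge(q-\varepsilon_t)^2$. So $\sigma_j(\beta)\ge q-\varepsilon_t$.

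(c) This follows from $W_1^\top W_1\succeq\Delta_t\succeq e^{-\alpha_1t}\Delta_0$. ∎

**Lemma B.1.** *If $D$ is ordered and $h\in O(p,k)$, the diagonal $(a,b)$ of $h^{-1}Dh$ lies in $\mathcal P(D)$.*

*Proof.* The trace gives the equality. Fix $c\in[\alpha_1,\gamma_1]$ and note that $h^{-1}=Sh^\top S$. Take $m$ of the first $p$ columns of $h$, indexed by $\mathcal I$, and call their upper and lower blocks $U$ and $V$. Then $U^\top U-V^\top V=I_m$, so

$$\sum_{i\in\mathcal I}a_i=\operatorname{tr}U^\top AU-\operatorname{tr}V^\top\Gamma V\le cm-\operatorname{tr}\big((cI-A)UU^\top\big).$$

All $m$ singular values of $U$ are at least one, so $UU^\top$ dominates an orthogonal projector $\Pi$ of rank $m$. As $cI-A\succeq0$, the right side is at most $\operatorname{tr}A\Pi$. By Ky Fan's inequality, this is at most $\alpha_1+\dots+\alpha_m$.

For $m$ of the last $k$ columns we have $V^\top V-U^\top U=I_m$, and in the same way

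$$\sum_{j\in\mathcal J}b_j=\operatorname{tr}V^\top\Gamma V-\operatorname{tr}U^\top AU\ge cm+\operatorname{tr}\big((\Gamma-cI)VV^\top\big)\ge\gamma_1+\dots+\gamma_m.\qquad∎$$

**Lemma B.2.** *Let $\Theta_t$ be a continuous path of rank $d$. Suppose that $\Delta_t$ is piecewise $C^1$ and that $\dot\Delta_t=-\Theta_tSD_t\Theta_t^\top$ with $D_t$ ordered. Then $L(\Theta_t)$ is locally Lipschitz, and $-\frac{d}{dt}L(\Theta_t)\in\mathcal P(D_t)$ for almost every $t$.*

*Proof.* Write $(\omega_1,\dots,\omega_d)=(\mu,-\nu)$. These eigenvalues never vanish, and they are locally Lipschitz by Weyl's inequality. At a repeated eigenvalue, the right derivatives are the eigenvalues of the compression of $\dot\Delta_t$ to the eigenspace [Kato, 1976, Theorem II.5.4]. So for almost every $t$ there are orthonormal eigenvectors $z_i$ with $\dot\omega_i=z_i^\top\dot\Delta_tz_i$.

Let $h$ have columns $\xi_i=\Theta_t^\top z_i/\sqrt{|\omega_i|}$. Then $h^\top Sh=S$, and

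$$-\dot\omega_i/\omega_i=S_{ii}\,\xi_i^\top SD_t\xi_i=(h^{-1}D_th)_{ii}.$$

Lemma B.1 concludes. ∎

*Proof of Theorem 4.2.* Integrate Lemma B.2 and use that $\mathcal P(D)$ is closed and convex. ∎

### B.2 Where the propagator must lie

Let $\mathcal E$ be the set of invertible $G$ with $GSG^\top\succeq\kappa S$ for some $\kappa>0$. For such $G$ we have $G_{11}G_{11}^\top\succeq\kappa I_p$. The signs of $\det G$ and $\det G_{11}$ are therefore constant along paths in $\mathcal E$.

Let $\mathcal U$ be the open set of $G$ for which both determinants are positive and $GSG^\top\succ\kappa S$ for some $\kappa>0$. Let $\Omega=\{(a,b):\max_i a_i<\min_j b_j\}$.

**Lemma B.3.**

- *(a) Every $P\succ0$ equals $he^{L(P)}h^\top$ for some $h\in H$.*
- *(b) We have $\mathcal U=\mathcal G(\Omega)$. The vector $v=v(G)$ in $G=he^{-v/2}h'$ can be chosen nondecreasing, and it is then a continuous function of $G\in\mathcal U$.*

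*Proof.* (a) Write $P^{1/2}SP^{1/2}=Oe^{L(P)}SO^\top$ with $O$ orthogonal, and set $h=P^{1/2}Oe^{-L(P)/2}$. Then $h^\top Sh=S$ and $he^{L(P)}h^\top=P$. Changing the signs of the first and last columns, as needed, puts $h$ in $H$.

(b) If $v=(a,b)\in\Omega$, then $e^{-v}S\succ\kappa S$ whenever

$$\max_je^{-b_j}<\kappa<\min_ie^{-a_i}. \tag{B.2}$$

Take $h\in H$ and $h'\in O(p,k)$. Moving $h$ to $I$ and scaling $v$ to $0$ joins $he^{-v/2}h'$ to $h'$ inside $\mathcal E$. Hence $he^{-v/2}h'\in\mathcal U$ if and only if $h'\in H$.

Conversely, let $G\in\mathcal U$. Applying (a) to $GSG^\top-\kappa S$ gives $GSG^\top=h(\Lambda+\kappa S)h^\top$, with $h\in H$ and $\Lambda$ positive diagonal. The first $p$ entries of $\Lambda+\kappa S$ exceed $\kappa$. By Sylvester's law of inertia the others are negative, so they lie in $(-\kappa,0)$. Thus $\Lambda+\kappa S=e^{-v}S$ with $v\in\Omega$. The matrix $h'=e^{v/2}h^{-1}G$ lies in $O(p,k)$, and so in $H$ by the previous paragraph.

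Permutations within the blocks can be absorbed in $h$ and $h'$. Continuity holds because the $e^{-v_i}$ are the eigenvalues of $GSG^\top S=he^{-v}h^{-1}$. ∎

**Proposition B.4.** *Let $D$ be ordered and $t>0$. Almost surely, $G_t$ lies in the closure of $\mathcal G(t\mathcal P(D))$. This closure differs from $\mathcal G(t\mathcal P^\circ(D))$ by a Haar null subset of $\mathcal D_t$.*

*Proof.* Let $w=(-k\mathbf 1_p,\ p\mathbf 1_k)$, and put $G'=G_te^{-\epsilon w/2}$ for $\epsilon>0$. Since $e^{-\epsilon w}S\succ S$, inequality (B.1) gives $G'SG'^\top\succ e^{-ct}S$. It also shows that $G'$ is joined to $I$ inside $\mathcal E$. So $G'\in\mathcal U$, and $G'=he^{-v/2}h'$ with $v=v(G')$.

Now $L(h^{-1})=0$ and $L(h^{-1}G')=-v$. Apply Lemma B.2 pathwise, first to $h^{-1}G_s$ for $s\in[0,t]$, then to $h^{-1}G_te^{-sw/2}$ for $s\in[0,\epsilon]$. This yields

$$v\in t\mathcal P(D)+\epsilon\mathcal P(\operatorname{diag}w)\subseteq t\mathcal P(D).$$

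The inclusion holds because elements of $\mathcal P(\operatorname{diag}w)$ have $a\le0$, $b\ge0$ and total zero. Letting $\epsilon\to0$ proves the first claim.

Next, let $G$ be a limit of matrices $h_me^{-v_m/2}h_m'$ with $v_m\in t\mathcal P(D)$ nondecreasing. Then $v_m\to v\in t\mathcal P(D)$, where the $e^{-v_i}$ are the eigenvalues of $GSG^\top S$.

Suppose $v\in t\mathcal P^\circ(D)$. Then $v\in\Omega$, and we choose $\kappa$ as in (B.2). The matrix $GSG^\top-\kappa S$ is nonsingular and is a limit of positive definite matrices, so it is positive definite. The two determinant signs pass to the limit. Hence $G\in\mathcal U$, and $G\in\mathcal G(t\mathcal P^\circ(D))$.

Otherwise, a product of $j$ eigenvalues of $GSG^\top S$, with $1\le j<d$, equals one of finitely many constants $c'$. Then $G$ is a zero of the polynomial $\det\big(\wedge^j(GSG^\top S)-c'I\big)$. This polynomial is nonzero at a generic diagonal element of the connected analytic manifold $\mathcal D_t$, so its zero set is null. ∎

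### B.3 Where the propagator can go

Let $\mathcal R_t\subseteq\mathcal D_t$ be the closure of the set of finite products $\prod_i\exp\big(t_i(J(u_i)-D/2)\big)$, where $u_i\in\mathbb R^{p\times k}$, $t_i>0$ and $\sum_it_i=t$.

**Lemma B.5.** *We have $H\mathcal R_tH=\mathcal R_t$. If $D$ is ordered and not scalar, then $\mathcal R_t\supseteq\mathcal G(t\mathcal P(D))$. If $D$ is overlapping, then $\mathcal R_t=\mathcal D_t$.*

*Proof.* Clearly $\mathcal R_s\mathcal R_t\subseteq\mathcal R_{s+t}$. Add a factor $\exp(\tau(J(u/\tau)-D/2))$ at either end of a product, multiply the other durations by $1-\tau/t$, and let $\tau\to0$. This shows that $\mathcal R_t$ is stable under multiplication by $\exp J(u)$ on both sides, hence by $H$.

Consider the set

$$\mathcal C=\{F\in\mathbb R^{d\times d}:\exp(-tF/2)\in\mathcal R_t\text{ for all }t>0\}.$$

It is closed, contains $D$, and is invariant under conjugation by $H$. It is convex by the Lie–Trotter formula. Its recession cone $\mathcal K$ is thus a convex cone, invariant under conjugation by $H$, with $\mathcal C+\mathcal K\subseteq\mathcal C$.

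We may take $D$ diagonal. Let $E_{ij}$ denote the matrix units. For $i\le p<j$, the matrices $h_s=\exp(s(E_{ij}+E_{ji}))\in H$ satisfy

$$\tfrac12\big(h_sDh_s^{-1}+h_s^{-1}Dh_s\big)=D+\sinh^2(s)\,(D_{jj}-D_{ii})(E_{jj}-E_{ii}).$$

So $(D_{jj}-D_{ii})(E_{jj}-E_{ii})\in\mathcal K$. Permuting within the blocks, one pair with $D_{jj}>D_{ii}$ puts $E_{jj}-E_{ii}$ in $\mathcal K$ for *all* pairs $i\le p<j$. Likewise, one pair with $D_{jj}<D_{ii}$ puts all their negatives in $\mathcal K$.

*Ordered case.* A pair with $D_{jj}>D_{ii}$ exists because $D$ is not scalar. Let $(a,b)\in\mathcal P(D)$. A vector weakly majorized by $y$ lies coordinatewise below a convex combination of permutations of $y$ [Marshall et al., 2011, 5.A.9]. Apply this to $a$ and to $-b$. It gives

$$(a,b)=(a',b')+(-x,y),\qquad \operatorname{diag}(a',b')\in\mathcal C,\qquad x,y\ge0.$$

Comparing totals shows that $\sum_i x_i=\sum_j y_j$. So $\operatorname{diag}(-x,y)$ is a nonnegative combination of the $E_{jj}-E_{ii}$, and $\operatorname{diag}(a,b)\in\mathcal C$.

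*Overlapping case.* Both signs occur, so $\mathcal C$ contains every diagonal matrix with trace $\operatorname{tr}D$. For every $t>0$, the set $e^{t\operatorname{tr}D/(2d)}\mathcal R_t$ therefore contains $H$ and all positive diagonal matrices of determinant one. Splitting $t$ into pieces shows that it contains the group they generate. For $i\le p<j$,

$$[E_{ii}-E_{jj},\,E_{ij}+E_{ji}]=2(E_{ij}-E_{ji}).$$

The Lie algebra of this group thus contains $E_{ij}$ and $E_{ji}$, which generate $\mathfrak{sl}_d$. The group is $SL_d(\mathbb R)$. ∎

### B.4 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* By exchanging the layers, we may assume that $D$ is ordered or overlapping. We first take $D$ non-scalar, and choose coordinates in which it is diagonal.

**Removing the drift.** Stop $G$ when it leaves the ball of radius $m$. Until then the drift is bounded. As $Z$ has nonsingular covariance, Girsanov's theorem shows that the stopped processes on $[0,t]$, with and without drift, have equivalent distributions. Neither process explodes, so letting $m\to\infty$ shows that $G_t$ has the same null sets in both cases. We now set $N=Z$. Then $G$ has independent and stationary multiplicative increments.

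**Support.** We use the following half of the support theorem [Stroock and Varadhan, 1972]. Take a Stratonovich equation with smooth, compactly supported coefficients, and solve it with the Brownian motion replaced by a piecewise linear path. Then the diffusion stays in any uniform neighbourhood of this solution with positive probability. Cutting off our coefficients outside a large ball, we find that $\mathcal R_t$ lies in the support of $G_t$. Lemma B.5 and Proposition B.4 then identify the support.

**Density.** A diffusion $dg=V_0\,dt+\sum_aV_a\circ dB^a$ has a smooth density at positive times if the Lie algebra generated by the fields $\operatorname{ad}_{V_0}^mV_a$, for $m\ge0$ and $a\ge1$, spans every tangent space [Hörmander, 1967]. We apply this to the left-invariant diffusion $e^{t\operatorname{tr}D/(2d)}G_t$ on $SL_d(\mathbb R)$.

The Lie algebra contains every $J(u)$, so it is invariant under conjugation by $H$. Choose $i\le p<j$ with $D_{ii}\ne D_{jj}$. The algebra also contains

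$$[D,E_{ij}+E_{ji}]=(D_{ii}-D_{jj})(E_{ij}-E_{ji})\quad\text{and}\quad[E_{ij}-E_{ji},E_{ij}+E_{ji}]=2(E_{ii}-E_{jj}).$$

By permutation it contains $E_{ii}-E_{jj}$ for all $i\le p<j$. As in Lemma B.5, it equals $\mathfrak{sl}_d$. Hence $G_t$ has a smooth density $q_t$ on $\mathcal D_t$.

**Positivity.** For $0<s<t$ and $G\in\mathcal D_t$,

$$q_t(G)\ge\int q_s(x^{-1}G)\,\mathbb P(G_{t-s}\in dx).$$

Indeed, the two sides agree almost everywhere, the left is continuous, and the right is lower semicontinuous by Fatou's lemma. So $q_t(G)>0$ whenever $G=xg$ with $x$ in the support of $G_{t-s}$ and $q_s(g)>0$. In the overlapping case, every $G\in\mathcal D_t$ has this form.

In the ordered case, let $G\in\mathcal G(t\mathcal P^\circ(D))$. Since $G_s\to I$ as $s\to0$, there are $s_m\to0$ and $g_m\to I$ with $q_{s_m}(g_m)>0$. Put $x_m=Gg_m^{-1}\in\mathcal D_{t-s_m}$. By Lemma B.3, $x_m\in\mathcal U$ for large $m$, and $v(x_m)\to v(G)$. The entries of $v(x_m)$ sum to $(t-s_m)\operatorname{tr}D$, and the strict inequalities persist. So for large $m$ we have $v(x_m)\in(t-s_m)\mathcal P(D)$, and $x_m$ is in the support of $G_{t-s_m}$.

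Thus $q_t>0$ on $\mathcal G(t\mathcal P^\circ(D))$. By Proposition B.4, the rest of the support is Haar null. This proves the equivalence.

**Exceptional case.** If $D=\gamma I$, then $g_t=e^{\gamma t/2}G_t$ solves $dg=g\circ J(dN)$ and stays in $H$. The $J(u)$ generate the Lie algebra of $H$, and $e^{\gamma t/2}\mathcal R_t=H$ by Lemma B.5. The argument for the overlapping case applies with $H$ in place of $SL_d(\mathbb R)$. ∎

*Proof of Corollary 5.2.* (a) Both sets are closed, and they contain $M_t$ by Theorem 4.2 and (3.2). Conversely, take $M$ in the first set. By Lemma B.3(a), write $M_0=h_0e^{L(M_0)}h_0^\top$ and $M=he^{L(M)}h^\top$. Then

$$G=h_0^{-\top}e^{-(L(M_0)-L(M))/2}h^\top$$

lies in $\mathcal G_t$ and satisfies $G^\top M_0G=M$. For the second set, take $G=M_0^{-1/2}M^{1/2}$.

(b), (c) The upper bounds on singular values come from Theorem 4.1(a), from its version with the layers exchanged, and from $\sigma_d(\Theta_t)^2\le(\det M_t)^{1/d}$. For the lower bounds, the essential supremum of $\sigma_i(\Theta_t)$ is at least $\sigma_d(\Theta_0)\sigma_i(G)$ for every $G\in\mathcal G_t$. We take $G=e^{-tv/2}$. For (b), use $v=(0,2\gamma\mathbf 1_k)$, $v=(0,\dots,0,2k\gamma)$ and $v=(2\alpha,0)$ in the three regimes. For (c), use $v=(\alpha,\gamma\mathbf 1_k)$ and $v=(2k\gamma/d)\mathbf 1_d$. ∎

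### B.5 Proof of Theorem 5.3

Part (a) follows from $\Delta_t\succeq-\varepsilon_tI$, which gives $\|W_2\|^2\le\|W_1\|^2+\varepsilon_t$, and from Theorem 4.1(c). We prove (b).

**Returns to a ball.** Let $\mathcal A$ be the generator of (3.1). Then

$$\mathcal A\|\Theta\|_F^2=4\langle X\beta,Y-X\beta\rangle+\operatorname{tr}\Theta D\Theta^\top\le2\|Y\|_F^2-2\|X\beta\|_F^2+\|D\|\,\|\Theta\|_F^2. \tag{B.3}$$

This rules out explosion for every $\Sigma$. For $\Sigma\succ0$, Equation (3.3) gives, for some $c_0>0$,

$$\begin{aligned}\mathcal A\,\tfrac12\|\Delta\|_F^2&=\gamma\|\beta\|_F^2+\operatorname{tr}\beta^\top A\beta-\operatorname{tr}\big(A(W_1W_1^\top)^2\big)-\gamma\|W_2^\top W_2\|_F^2\\&\le(\gamma+\alpha_1)\|\beta\|_F^2-c_0\|\Theta\|_F^4.\end{aligned}$$

Let $V=1+\frac12\|\Delta\|_F^2+K\|\Theta\|_F^2$ with $2K\lambda_p(\Sigma)\ge\gamma+\alpha_1$. There are $c_1,c_2>0$ such that $\mathcal AV\le c_1$ everywhere and $\mathcal AV\le-c_2V$ outside a ball $\mathcal B=\{\|\Theta\|_F\le\rho_0\}$.

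Let $\tau_0$ be the first visit to $\mathcal B$, and let $\tau_{m+1}$ be the first visit from time $\tau_m+1$ on. The process $e^{c_2t}V(\Theta_t)$ is a supermartingale until $\Theta_t$ hits $\mathcal B$. So all these times are finite, and

$$\mathbb E\big[e^{c_2(\tau_{m+1}-\tau_m-1)}\mid\mathcal F_{\tau_m}\big]\le\max_{\mathcal B}V+c_1.$$

The strong law for martingales gives $\limsup_m\tau_m/m<\infty$ almost surely.

**Excursions from the ball.** Let $\mathcal O$ be the open cone $\{\|W_2\|>C\|W_1\|\}$. For $\|U\|_F=1$ and $\rho\in[0,\rho_0]$, let $G$ be the propagator for the initialization $\rho U$, and set

$$\phi(\rho,U)=\int_0^1\mathbb P(UG_t\in\mathcal O)\,dt.$$

Choose $h\in H$ such that the last $k$ columns of $Uh$ are not all zero. Either $h=I$ or some small $\exp J(u)$ will do. Since $k>r_-$, the matrix $he^{-v/2}$ with

$$v=(t\alpha+sk\mathbf 1_p,\ (t\gamma-sp)\mathbf 1_k)$$

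lies in $\mathcal G_t$ for all $s\ge0$. For large $s$ we have $Uhe^{-v/2}\in\mathcal O$. Theorem 5.1 therefore gives $\phi>0$ everywhere, including at $\rho=0$.

The equation for $G$ has polynomial coefficients and does not explode, so $G_t$ is continuous in probability in $(\rho,U)$. Hence $\phi$ is lower semicontinuous on a compact set, and it has a minimum $\phi_*>0$.

The process $\Theta_t$ never vanishes, since $G_t$ is invertible. By the strong Markov property, the time it spends in $\mathcal O$ during $[\tau_m,\tau_m+1]$ has conditional mean at least $\phi_*$. By the strong law for martingales, the first $m$ such intervals contribute at least $(\phi_*-o(1))m$. As $\tau_m=O(m)$, the claim follows. ∎

### B.6 Proof of Theorem 6.1

Interpolate a step with $R\ne0$ by $\Theta_{m+\tau}=\Theta_m(I+J)^\tau$, where $J=J(R)$ and $\tau\in[0,1]$. Since $S(I+J)^\tau=(I-J)^\tau S$,

$$\Delta_{m+\tau}=\Theta_m(I-J^2)^\tau S\,\Theta_m^\top.$$

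Lemma B.2 thus applies with the ordered matrix

$$D=-\log(I-J^2)=s\operatorname{diag}(RR^\top/\|R\|^2,\,1),\qquad s=-\log(1-\|R\|^2).$$

Every $(a,b)\in\mathcal P(D)$ satisfies $2\sum_i\max(a_i,0)\le2s=\sum_ia_i+b$, and hence $\|a\|_1\le b$. This inequality defines a closed convex cone, so integrating over all the steps proves the first claim.

For the converse, let $D_0=J(e_1)^2=\operatorname{diag}(1,0,\dots,0,1)$. It is ordered, and it is not scalar because $p\ge2$. As $m\to\infty$, with $u_m=\sqrt{t/(2m)}\,e_1$,

$$(I+J(u/m))^m\to\exp J(u),\qquad \big[(I+J(u_m))(I-J(u_m))\big]^m\to\exp(-tD_0/2).$$

By the Lie–Trotter formula and Lemma B.5, every element of $\mathcal G(t\mathcal P(D_0))$ is a limit of products of arbitrarily small steps.

Let $(a,b)=L(M_0)-L(M)$. By approximation, we may assume $\|a\|_1<b$. Then $t=(b+\sum_ia_i)/2$ is positive, $\sum_i\max(a_i,0)\le t\le b$, and so $(a,b)\in t\mathcal P(D_0)$. The matrix $G$ in the proof of Corollary 5.2(a) then lies in $\mathcal G(t\mathcal P(D_0))$ and satisfies $G^\top M_0G=M$. ∎
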